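\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, geometry, paralist}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\down}{{\downarrow}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Turn orders in the random tree search game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the tree search game of Boppana and Lewis, players guess vertices of an $n$-vertex tree until one of them hits a hidden target. Each miss reveals the subtree that contains the target. We ask which turn orders are fair when every guess is uniformly random among the remaining candidates.

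For every fixed turn order, we show that a player's best and worst asymptotic chances, over all trees and all targets, are attained on paths. It follows that an order is asymptotically fair on all trees if and only if, for every $\theta>0$, it divides the turns from $m$ to $m+\theta\sqrt m$ asymptotically equally as $m\to\infty$. The main step is to prove that, uniformly over trees and targets, the number of guesses is within $o(1)$ in total variation of a mixed Poisson variable. For two random players who alternate, we show that the first wins with probability between $\frac12$ and $\frac12+\frac1{2n}$ for every fixed target, which proves a conjecture of Boppana and Lewis.
\end{abstract}

\section{Introduction}

A target is hidden at a vertex of a tree with $n$ vertices. Players take turns guessing vertices, and whoever names the target wins. After a wrong guess~$v$, the tree is replaced by the component that contains the target once $v$ is deleted. Boppana and Lewis~\cite{BL} introduced this game for two alternating players and a uniformly random target, and Andrews~\cite{An} studied its mis\`ere version. In this paper every guess is a uniformly random vertex of the current tree. For such play, Boppana and Lewis bounded the first player's chance between $13/30$ and $17/30$ when $n\ge2$.

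Alternation is only one way to take turns. There might be three players, or two who follow the Thue--Morse sequence, or two who take runs of $1,2,3,\dots$ consecutive guesses. \emph{Which turn orders are fair on all large trees, and which trees make an unfair order most unfair?}

We answer both questions for all turn orders fixed in advance. As $n\to\infty$, the upper and lower limits of a player's chance over all trees and all targets equal the corresponding limits for paths with a uniform target (Theorem~\ref{thm:paths}). An order is asymptotically fair on all trees exactly when it is balanced on windows of length proportional to $\sqrt m$ near turn~$m$ (Corollary~\ref{cor:fair}). So the Thue--Morse order is fair. Runs of $1,2,3,\dots$ guesses are not, although each player gets half the turns in the long run: the sharp asymptotic bounds are about $0.446$ and $0.554$. We also show that a rotation of $k=k(n)$ players is asymptotically fair on all trees if and only if $k=o(\sqrt{\log n})$ (Corollary~\ref{cor:k}).

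These results come from a theorem about the number of guesses: on every large tree, with every target, its law is close in total variation to a mixture of Poisson laws with large means (Theorem~\ref{thm:mixed}). For two alternating players a separate argument gives bounds for every~$n$. Wherever the target is, the first player wins with probability between $\frac12$ and $\frac12+\frac1{2n}$ (Theorem~\ref{thm:alt}). The lower bound is the fixed-target conjecture of~\cite[Section~6.4]{BL}.

The number of guesses is the vertex version of the cutting number of Meir and Moon~\cite{MM}, which Janson~\cite{Ja} identified with a number of records. It has known limit laws for many families of trees; see, for example,~\cite{ABH,BCH,Ho,Ja}. A weak limit law does not control the probability of an arbitrary set of turns. The closest earlier result that we know is due to Gr\"ubel and Stefanoski~\cite{GS}. They proved Poisson and mixed Poisson approximations for depths in random binary search trees, which is our problem on a path. Kuba and Panholzer~\cite{KP} found mixed Poisson limits for a different statistic, the number of record subtrees of a given size in a random labeled tree. Theorem~\ref{thm:mixed} makes no assumption on the shape of the tree, but unlike~\cite{GS} it gives no rate of convergence.

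Section~\ref{sec:background} fixes notation and collects the tools we need. Section~\ref{sec:alt} treats alternation, Section~\ref{sec:mixed} proves the mixed Poisson approximation, and Section~\ref{sec:orders} applies it to turn orders. Section~\ref{sec:questions} lists some questions.

\section{Background and notation}
\label{sec:background}

Root the tree $T$ at the target~$r$. Let $N=N(T,r)$ be the number of guesses, including the last one. We write $N(T)$ when the target is uniformly random, and $P_n$ for the path on $n$ vertices. Write $u\preceq v$ if $u$ lies on the path from $r$ to~$v$. Let $h(v)$ be the number of vertices on that path, and let $T_v$ be the subtree on $\{w: w\succeq v\}$. The \emph{weight} of a vertex set $S$ is $\wt(S)=\sum_{v\in S}1/h(v)$, and $\mu$ is the weight of the whole tree.

We use the description of cuts by records~\cite{Ja}, in its Poisson form (compare~\cite{AD}). Give $X=V(T)\times(0,\infty)$ the product $|\cdot|$ of counting measure and Lebesgue measure. Order $X$ by declaring $(u,s)\preceq(v,t)$ if $u\preceq v$ and $s\le t$. We call the second coordinate \emph{time}. For $y=(v,t)$, put
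\[
 \down y=\{x\in X: x\preceq y\},\qquad a(y)=|\down y|=h(v)t .
\]
Let $\eta$ be a Poisson process of intensity $1$ on~$X$. Read its points in order of time, and treat $(v,t)$ as a guess if $v$ is still a candidate. This simulates the game, and the guesses are the minimal points of~$\eta$. Thus $N$ is the number $N(\eta)$ of minimal points. Any other constant intensity gives the same law. Equivalently, $v$ is guessed if and only if it is a \emph{record}: its first point is the earliest on the path from $r$ to~$v$.

\begin{lemma}\label{lem:basic} \
\begin{enumerate}[(a)]
\item For measurable $f\ge0$, we have $\int_X f(a(y))\,dy=\mu\int_0^\infty f(s)\,ds$. In particular, $\E N=\mu$.
\item $N$ is at least a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$. In particular, $\mu\ge\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), substitute $s=h(v)t$ at each vertex, and note that $\E N=\int e^{-a(y)}dy$. For (b), list the vertices so that ancestors precede descendants. If the first point of the $j$th vertex is the earliest among the first $j$ vertices, then that vertex is a record. These events are independent and have probabilities~$1/j$.
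\end{proof}

We compute expected sums over tuples of points by the Mecke formula. We also use the standard Hellinger bound: Poisson processes with intensities $1$ and $f$ on a set $U$ are within $(\int_U(\sqrt f-1)^2)^{1/2}$ in total variation distance~$\dtv$.

Let $F$ be a bounded function of a Poisson process, with mean $M$ and variance~$\sigma^2$. Let $\nabla_xF$ be the change in $F$ when the point $x$ is added, and let $\nabla^2_{x,y}=\nabla_x\nabla_y$. The Poincar\'e inequality says that $\sigma^2\le\int\E(\nabla_xF)^2dx$. If this integral is finite and $\sigma>0$, then a theorem of Last, Peccati and Schulte~\cite[Theorem~1.1]{LPS} gives
\begin{equation}\label{eq:LPS}
 d_W(F,M+\sigma Z)\le \frac{4\sqrt{\Gamma_1}+\sqrt{\Gamma_2}}{\sigma}+\frac{\Gamma_3}{\sigma^2}.
\end{equation}
Here $d_W$ is the Wasserstein distance, $Z$ is standard normal, and
\begin{gather*}
 \Gamma_1=\iiint \bigl(\E[(\nabla_xF)^2(\nabla_yF)^2]\bigr)^{1/2}
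   \bigl(\E[(\nabla^2_{x,z}F)^2(\nabla^2_{y,z}F)^2]\bigr)^{1/2}dx\,dy\,dz,\\
 \Gamma_2=\iiint\E[(\nabla^2_{x,z}F)^2(\nabla^2_{y,z}F)^2]\,dx\,dy\,dz,\qquad
 \Gamma_3=\int\E|\nabla_xF|^3dx .
\end{gather*}

The symbol $\lesssim$ hides an absolute constant. The symbols $o_p$ and $O_p$ refer to convergence and boundedness in probability, and $Y\asymp_p\mu$ means that both $Y/\mu$ and $\mu/Y$ are $O_p(1)$.

\section{Two players who alternate}
\label{sec:alt}

Under alternation, the first player wins when $N$ is odd. Our first theorem gives sharp bounds on the probability of this event.

\begin{theorem}\label{thm:alt}
For every tree $T$ with $n\ge2$ vertices and every target $r$,
\[
 \frac12\le\Pr(N(T,r)\text{ is odd})\le\frac12+\frac1{2n}.
\]
The lower bound is attained exactly when $r$ is a leaf or $T$ is a star of even order with center~$r$. The upper bound is attained exactly when $T$ is a star of odd order with center~$r$.
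\end{theorem}

\begin{proof}
Let $B(T)=-\E(-1)^N$, so that the probability in question is $(1+B(T))/2$. Records depend only on relative order, so we may generate them from independent uniform labels in $[0,1]$. Count the vertices $w\in T_v$ whose label is less than $x$ and is the smallest on the path from $v$ to~$w$. Let $f_v(x)$ be the expectation of $-1$ raised to this count. Let $g_v$ be the product of $f_w$ over the children $w$ of~$v$. Conditioning on the label of $v$ gives
\[
 f_v=\mathcal S g_v,\qquad\text{where}\quad (\mathcal Sg)(x)=(1-x)g(x)-\int_0^xg(y)\,dy .
\]
In particular, $B(T)=-f_r(1)=\int_0^1g_r$.

Let $L_k(x)$ be the $k$th Legendre polynomial evaluated at $1-2x$. By orthogonality, $B(T)$ is the coefficient of $L_0=1$ in the expansion of~$g_r$. For $k\ge1$, the classical recurrences read
\[
 (1-2x)L_k=\frac{kL_{k-1}+(k+1)L_{k+1}}{2k+1},\qquad
 \int_0^xL_k=\frac{L_{k-1}-L_{k+1}}{4k+2}.
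\]
Hence
\begin{equation}\label{eq:S}
 \mathcal SL_0=L_1,\qquad
 \mathcal SL_k=\frac{k-1}{4k+2}L_{k-1}+\frac12L_k+\frac{k+2}{4k+2}L_{k+1}\quad(k\ge1).
\end{equation}
All these coefficients are nonnegative. By Adams's formula~\cite{Ad}, the coefficient of $L_i$ in $L_jL_k$ is positive if $|j-k|\le i\le j+k$ and $i+j+k$ is even, and is zero otherwise. By induction from the leaves, every $f_v$ and $g_v$ has nonnegative Legendre coefficients. Therefore $B(T)\ge0$. Conditioning on the first guess now gives
\begin{equation}\label{eq:first}
 nB(T)=1-\sum_{v\ne r}B(T\smallsetminus T_v)\le1 .
\end{equation}

For the equality cases, say that a polynomial \emph{contains} $L_i$ if its coefficient of $L_i$ is positive. The power $L_1^d$ contains $L_1$ for odd~$d$, contains $L_0$ for even~$d$, and contains $L_2$ for even $d\ge2$. By~\eqref{eq:S} and induction, every $f_v$ contains~$L_1$, and it also contains $L_2$ if $v$ has a child.

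Let $d$ be the degree of~$r$. If $d$ is even, then $g_r$ contains~$L_0$, so $B(T)>0$; this includes $d=0$. If $d=1$, then $B(T)=0$, since $L_0$ has coefficient zero throughout~\eqref{eq:S}. Suppose that $d\ge3$ is odd. If all children of $r$ are leaves, then $B(T)=\int_0^1(1-2x)^d\,dx=0$. Otherwise $g_r$ contains everything that $L_2L_1^{d-1}$ contains, including~$L_0$. This settles the lower bound.

Equality holds in~\eqref{eq:first} exactly when every $B(T\smallsetminus T_v)$ vanishes. This is the case at the center of a star of odd order. Conversely, if some vertex has distance at least $2$ from~$r$, then both $d$ and $d-1$ occur as root degrees among the trees $T\smallsetminus T_v$. One of them is even, so equality fails. Thus equality forces $T$ to be a star with center~$r$, and its order is odd because $B(T)>0$.
\end{proof}

\section{The number of guesses}
\label{sec:mixed}

In this section we prove the approximation on which the remaining results depend. For a random variable $\Lambda\ge0$, let $\Po(\Lambda)$ denote a variable that, given~$\Lambda$, is Poisson with mean~$\Lambda$.

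\begin{theorem}\label{thm:mixed}
There is a sequence $\delta_n\to0$ with the following property. For every tree $T$ with $n$ vertices and every target~$r$, there is a nonnegative random variable $\Lambda\ge(1-\delta_n)\log n$ such that
\[
 \dtv\bigl(N(T,r),\Po(\Lambda)\bigr)\le\delta_n .
\]
\end{theorem}

\begin{remark}
Mixing is necessary: at the center of a star, $N$ is uniform on $\{1,\dots,n\}$. The same example shows that the theorem is false for cutting edges, where the number of cuts is always $n-1$.
\end{remark}

Throughout the proof we work along a sequence of rooted trees with $n\to\infty$, so that $\mu\to\infty$. We first show that the law of $N$ is smooth at scales below~$\sqrt\mu$. We then single out the points of $X$ that can block many guesses. If a typical guess has little of this set below it, then conditioning on the set leaves a normal variable whose variance is at least about its mean. Otherwise, a statistically undetectable change of time on the set moves $N$ by much more than~$\sqrt\mu$. In both cases there is enough Gaussian noise to account for the fluctuations of a Poisson variable.

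\subsection{Small shifts}

The next lemma follows by finding a binomial summand in~$N$, a familiar device for local limit theorems~\cite{Mc}.

\begin{lemma}\label{lem:smooth}
We have $N\asymp_p\mu$. Moreover, if $\ell=o(\sqrt\mu)$, then $\dtv(N,N+j)\to0$ uniformly over integers $|j|\le\ell$.
\end{lemma}

\begin{proof}
Fix $0<\beta<1/100$. Let $\Omega$ be the set of points of $X$ that are incomparable with every minimal point of~$\eta$. We first bound $|\Omega|$ from below.

Put $\kappa(v)=h(v)\sum_{w\succeq v}h(w)^{-2}$. Since $\sum_v\kappa(v)/h(v)=\mu$, the set $S=\{v\ne r:\kappa(v)\le2\}$ has weight at least $\mu/2-1$. Fix $v\in S$, write $h=h(v)$, and temporarily delete the points at~$v$. Let $m$ be the earliest time of a point at a strict ancestor of~$v$. Let $G_v$ be the event that $2\beta/h\le m\le\log(1/\beta)$ and that no minimal point at a strict descendant of $v$ has time greater than $m-\beta^2/h$.

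The condition on $m$ fails with probability at most~$3\beta$. When it holds, an offending minimal point $(w,s)$ has $s\ge\beta/h$ and $s<m<s+\beta^2/h$. The expected number of such points is at most
\[
 \sum_{w\succ v}\int_{\beta/h}^\infty\beta^2e^{-(h(w)-1)s}ds
 \le\sum_{w\succ v}\frac{\beta h}{(h(w)-1)^2}\le4\beta\kappa(v)\le8\beta .
\]
So $G_v$ fails with probability at most $11\beta$, and it is independent of the points at~$v$.

Let $S'$ consist of the vertices of $S$ with no point before time $\log(1/\beta)$. Each vertex of $S$ belongs to $S'$ independently with probability~$\beta$, so $\wt(S')=\beta\wt(S)+o_p(\mu)$. The vertices $v\in S'$ for which $G_v$ fails have expected weight at most $11\beta^2\wt(S)$. Their weight therefore exceeds $\beta\wt(S)/2$ with probability at most~$22\beta$. For every other $v\in S'$, restoring the points at $v$ changes no minimal point, and $\{v\}\times(m-\beta^2/h,m)\subseteq\Omega$. Hence $|\Omega|\ge\beta^3\mu/5$ with probability at least $1-22\beta-o(1)$.

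Now take an independent Poisson process $\eta'$ of intensity~$2\beta^4$. A \emph{conflict} is a pair $x\prec y$ of points of $\eta'$ with $\eta\cap\down y=\varnothing$. The expected number of conflicts is $4\beta^8\int a(y)e^{-a(y)}dy=4\beta^8\mu$. Call a point of $\eta'$ \emph{free} if it lies in $\Omega$ and belongs to no conflict. With probability at least $1-70\beta-o(1)$, there are at least $\beta^7\mu/3$ points of $\eta'$ in $\Omega$ and at most $\beta^7\mu/12$ conflicts. In that event the number $F$ of free points is at least $\beta^7\mu/6$.

Toss a fair coin for each point of $\eta'$ to decide whether to add it to~$\eta$. The result has constant intensity, so its number of minimal points has the law of~$N$. A free point is minimal whenever it is added. It affects no other point, because everything above it in $\eta\cup\eta'$ already lies strictly above a point of~$\eta$. So, given $\eta$, $\eta'$ and the coins of the other points, the count is a nonnegative constant plus a $\mathrm{Bin}(F,\frac12)$ variable. Shifting this variable by $j$ changes its law by at most $|j|/\sqrt F$. Since $\beta$ is arbitrary, this proves the second assertion and $\mu/N=O_p(1)$. Finally, $N/\mu=O_p(1)$ because $\E N=\mu$.
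\end{proof}

\subsection{Influential points}

For $x=(u,t)$, define its \emph{influence} by
\[
 \Phi(x)=\sum_{v\succeq u}\frac{e^{-h(v)t/20}}{h(v)}=\frac1{20}\int_{y\succeq x}e^{-a(y)/20}dy .
\]
This function is continuous in $t$ and decreasing in the order~$\preceq$, and $\int_X\Phi=20\mu$. Put $K=\mu^{1/10}$ and
\[
 U_0=\{x:\Phi(x)>K\}=\{(u,t):t<t_u\}.
\]
The thresholds $t_u\in[0,\infty)$ are nonincreasing away from the root, and $|U_0|\le20\mu/K$. Define
\[
 \rho(v)=\sum_{u\preceq v}\min\Bigl(t_u,\frac1{h(v)}\Bigr)\in[0,1],\qquad
 \bar\rho=\frac1\mu\sum_v\frac{\rho(v)}{h(v)} .
\]
The next two subsections treat the case $\bar\rho\to0$ and the case in which $\bar\rho$ is bounded away from zero.

In each we choose a down-set $U\supseteq U_0$, so that $\Phi\le K$ outside~$U$, and we write
\[
 \xi=\eta\cap U,\qquad\zeta=\eta\smallsetminus U,\qquad
 b(y)=|\down y\smallsetminus U|,\qquad c(y)=|\down y\cap U| .
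\]
Then $a=b+c$, the processes $\xi$ and $\zeta$ are independent, and the minimal points of $\eta$ in $U$ are the minimal points of~$\xi$.

\subsection{Conditioning on the influential points}

In this subsection, take $U=U_0$, $M=\E[N\mid\xi]$ and $\sigma^2=\Var(N\mid\xi)$.

\begin{lemma}\label{lem:variance}
If $\bar\rho\to0$, then $M=\mu+o_p(\mu)$ and $\sigma^2\ge\mu-o_p(\mu)$.
\end{lemma}

\begin{proof}
Let $p(y)=\ind{y\notin U}\ind{\xi\cap\down y=\varnothing}\,e^{-b(y)}$. By the Mecke formula, $M$ is $\int p$ plus the number of minimal points of~$\xi$, and
\[
 \sigma^2=\int p-2\iint_{x\prec y}p(x)p(y)
 +\iint_{x,y\text{ incomparable}}p(x)p(y)\bigl(e^{|(\down x\cap\down y)\smallsetminus U|}-1\bigr).
\]
The last integrand is nonnegative, so we may discard the pairs whose vertices are incomparable in~$T$. This gives $\sigma^2\ge\sum_w(I_1(w)-2I_2(w)+2I_3(w))$, where
\begin{gather*}
 I_1(w)=\int_0^\infty p(w,s)\,ds,\qquad
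 I_2(w)=\int_0^\infty\!\int_{x\prec(w,s)}p(x)p(w,s)\,dx\,ds,\\
 I_3(w)=\sum_{v\prec w}\iint_{0<s<t}p(v,t)p(w,s)\bigl(e^{b(v,s)}-1\bigr)\,ds\,dt .
\end{gather*}
Fix $w$, and write $h=h(w)$ and $\rho=\rho(w)$. If $U$ were empty, these three quantities would be
\[
 I_1^\circ=\frac1h,\qquad I_2^\circ=\sum_{j=1}^{h}\frac1{h(h+j)},\qquad
 I_3^\circ=\sum_{j=1}^{h-1}\frac1{h(h+j)} .
\]
Note that $I_1^\circ-2I_2^\circ+2I_3^\circ=1/h-1/h^2$. We claim that
\begin{equation}\label{eq:errors}
 \E|I_1-I_1^\circ|+\E(I_2-I_2^\circ)_++\E(I_3^\circ-I_3)_+\lesssim\sqrt\rho/h .
\end{equation}
We will use $c(w,t)\le(1+ht)\rho$ and $\min(t_w,1/h)\le\rho/h$. The second holds because $t_u\ge t_w$ for $u\preceq w$.

For $y\notin U$ we have $\E p(y)=e^{-a(y)}$ and
\[
 \E|p(y)-e^{-a(y)}|=2\,\E(p(y)-e^{-a(y)})_+\le2c(y)e^{-a(y)} .
\]
For $y\in U$ we have $p(y)=0$. Integrating over $y=(w,s)$ gives $\E|I_1-I_1^\circ|\le5\rho/h$.

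For $x\prec y$ we have $p(x)\le e^{-b(x)}\le e^{-a(x)}+c(y)$, so
\[
 p(x)p(y)-e^{-a(x)-a(y)}\le c(y)p(y)+(p(y)-e^{-a(y)})_+ .
\]
The right side has mean at most $2c(y)e^{-a(y)}$. Integrating gives $\E(I_2-I_2^\circ)_+\le6\rho/h$.

For $I_3$, fix $v\prec w$ and put $j=h(v)$. Let $J$ be the integrand, and let $J^\circ=e^{-jt-(h-j)s}(1-e^{-js})$ be its value when $U$ is empty. If $s\ge t_w$ and $\xi$ misses $\down(w,t)$, then $J\ge J^\circ b(v,s)/(js)$. Indeed, this is trivial if $(v,t)\in U$, since then $b(v,s)=0$. Otherwise
\[
 J=e^{-|(\down(v,t)\cup\down(w,s))\smallsetminus U|}\bigl(1-e^{-b(v,s)}\bigr),
\]
and the inequality follows from the concavity of $1-e^{-z}$. Consequently
\[
 \E(J^\circ-J)_+\le js\,e^{-jt-(h-j)s}\min\Bigl(1,\ \ind{s<t_w}+c(w,t)+\frac{c(v,s)}{js}\Bigr).
\]
The factor before the minimum has integral $1/h^2$ over $0<s<t$. Its integrals against the three summands are at most $\rho/h^2$, $(3+h/j)\rho/h^2$ and $2\rho/(jh)$. Therefore
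\[
 \E(I_3^\circ-I_3)_+\le\sum_{j<h}\min\Bigl(\frac1{h^2},\frac{7\rho}{jh}\Bigr)
 \le\sum_{j<h}\sqrt{\frac{7\rho}{jh^3}}\lesssim\frac{\sqrt\rho}h,
\]
which proves~\eqref{eq:errors}.

By Cauchy--Schwarz, the errors in~\eqref{eq:errors} sum over $w$ to $O(\mu\sqrt{\bar\rho})=o(\mu)$. The expected number of points of $\xi$ is $|U|=o(\mu)$, so the assertion about $M$ follows.

It remains to check that $\sum_wh(w)^{-2}=o(\mu)$. If $t_r\ge1$, then $\rho(w)\ge1/h(w)$, and the sum is at most $\bar\rho\mu$. If $t_r<1$, then $\Phi(r,1)\le K$. Splitting the sum at $h(w)=k$ then bounds it by $Ke^{k/20}+\mu/k$, for every fixed~$k$.
\end{proof}

\begin{lemma}\label{lem:clt}
If $\bar\rho\to0$, then $\sigma^2=o_p(\mu^2)$, and there is a coupling in which $N=M+\sigma Z+o_p(\sqrt\mu)$, with $Z$ standard normal and independent of~$\xi$.
\end{lemma}

\begin{proof}
We apply~\eqref{eq:LPS} to $N$ as a function of~$\zeta$, with $\xi$ fixed. Let $R(x)$ be the number of minimal points of $\eta$ above~$x$, and let $W(x)=\ind{\eta\cap\down x=\varnothing}+R(x)$. Then
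\[
 \nabla_xN=\ind{\eta\cap\down x=\varnothing}-R(x),
\]
so $|\nabla_xN|\le W(x)$. If the vertices of $x$ and $z$ are incomparable, then $\nabla^2_{x,z}N=0$. Otherwise $x$ and $z$ have a least upper bound $x\vee z$, and inclusion--exclusion gives
\[
 \nabla^2_{x,z}N=R(x\vee z)-\ind{x,z\text{ comparable}}\ind{\eta\cap\down(x\vee z)=\varnothing}.
\]
So $|\nabla^2_{x,z}N|\le W(x\vee z)$.

Let $1\le k\le4$ and $y_1,\dots,y_k\succeq x$. The probability that $\eta$ misses every $\down y_i$ is at most $\exp(-\max_ia(y_i))$, and $\max_ia(y_i)\ge a(x)/2+\sum_ia(y_i)/8$. Hence the $k$th factorial moment of $R(x)$ is at most $e^{-a(x)/2}(20\Phi(x))^k$. In terms of the unconditional $L^4$ norm,
\begin{equation}\label{eq:W}
 \|W(x)\|_4\lesssim Ke^{-a(x)/8}\qquad(x\notin U).
\end{equation}
If $z=(u,t)\notin U$, then $x\vee z\notin U$ whenever it exists. Integrating over those $x$ gives
\[
 \int e^{-a(x\vee z)/8}dx=(a(z)+8)e^{-a(z)/8}+\sum_{v\succ u}\frac{h(v)t+8}{h(v)}e^{-h(v)t/8}
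 \lesssim(1+\Phi(z))e^{-a(z)/20}.
\]
Thus $\int\|\nabla^2_{x,z}N\|_4\,dx\lesssim K^2e^{-a(z)/20}$.

Now average the conditional quantities $\Gamma_i$ over~$\xi$. Cauchy--Schwarz bounds the averaged integrands of $\Gamma_1$ and $\Gamma_2$ by products of four $L^4$ norms. By~\eqref{eq:W}, both products are $\lesssim K^2\|\nabla^2_{x,z}N\|_4\|\nabla^2_{y,z}N\|_4$. Together with the Poincar\'e inequality, this yields
\[
 \E\Gamma_1+\E\Gamma_2\lesssim K^6\mu,\qquad\E\Gamma_3\lesssim K^3\mu,\qquad\E\sigma^2\lesssim K^2\mu=o(\mu^2).
\]
By Lemma~\ref{lem:variance}, the right side of~\eqref{eq:LPS} is $O_p(K^3)=o_p(\sqrt\mu)$. The quantile coupling, applied conditionally on~$\xi$, completes the proof.
\end{proof}

\subsection{Moving the influential points}

In this subsection, put $s_u=\sqrt K\,t_u$ and take $U=\{(u,t):t<s_u\}$. Then $|U|\le20\mu/\sqrt K$. On $U$, define $\psi(u,t)=t(1-t/s_u)$. For $|\varepsilon|\le\frac1{10}$, let $\xi^\varepsilon$ be the image of $\xi$ under
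\[
 (u,t)\mapsto(u,\,t+\varepsilon\psi(u,t)),
\]
and let $N^\varepsilon=N(\xi^\varepsilon\cup\zeta)$. This map is a bijection of~$U$. Its derivative, and the factor by which it multiplies each time, both lie between $1-|\varepsilon|$ and $1+|\varepsilon|$. The Hellinger bound gives
\begin{equation}\label{eq:hellinger}
 \dtv(N^\varepsilon,N)\lesssim|\varepsilon|\sqrt{|U|}.
\end{equation}

Let $x_v$ be the earliest point of $\xi$ on the path from $r$ to~$v$, and let $m_v$ be its time. Put $m_v=\infty$ if there is no such point. Define
\[
 D=\sum_{v:\,m_v<\infty}\psi(x_v)\,e^{-b(v,m_v)} .
\]
The density of $m_v$ at $t<\infty$ is at most $h(v)e^{-c(v,t)}$. The next lemma shows that $D$ acts as the derivative of~$N^\varepsilon$.

\begin{lemma}\label{lem:move}
For $|\varepsilon|\le\frac1{10}$,
\[
 \E|N^\varepsilon-N-\varepsilon D|\lesssim|\varepsilon||U|+\sqrt{|\varepsilon|K\mu}+\varepsilon^2\mu .
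\]
\end{lemma}

\begin{proof}
First consider a point $y=(v,t)$ of~$\xi$. The move can change whether it is minimal only if the earliest other point of $\xi$ on the path to $v$ has time within $3|\varepsilon|t$ of~$t$. Since $\down y\subseteq U$, this has probability at most $6|\varepsilon|a(y)e^{-7a(y)/10}\lesssim|\varepsilon|$. So the number of minimal points in $U$ changes by $O(|\varepsilon||U|)$ in $L^1$.

Next consider the points outside~$U$. Define $m_v^\varepsilon$ from $\xi^\varepsilon$ as $m_v$ was defined from~$\xi$, and put $\chi(v,t)=\ind{t<m_v^\varepsilon}-\ind{t<m_v}$. The number of minimal points outside $U$ changes by
\[
 \Delta=\sum_{y\text{ minimal in }\zeta}\chi(y).
\]
For $y=(v,t)\in X$, let $E_y$ be the event that $\chi(y)\ne0$ and $\zeta\cap\down y=\varnothing$. On this event $|m_v-t|\le2|\varepsilon|t$, and $\eta$ misses $\down(v,(1-2|\varepsilon|)t)$. Hence
\begin{equation}\label{eq:Ey}
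 \Pr(E_y)\le4|\varepsilon|a(y)e^{-4a(y)/5}\lesssim|\varepsilon|e^{-a(y)/2}.
\end{equation}
By Cauchy--Schwarz, also $\Pr(E_y\cap E_{y'})\lesssim|\varepsilon|e^{-a(y)/4-a(y')/4}$.

Let $Q(x)$ count the minimal points $y\succ x$ of $\zeta$ with $\chi(y)\ne0$. These two bounds and the Mecke formula give $\E Q(x)^2\lesssim|\varepsilon|(\Phi(x)+\Phi(x)^2)$. Adding $x$ to $\zeta$ changes $\Delta$ by at most $\ind{E_x}+Q(x)$. By the Poincar\'e inequality,
\[
 \E\Var(\Delta\mid\xi)\lesssim|\varepsilon|\int_{X\smallsetminus U}\bigl(e^{-a/2}+\Phi+\Phi^2\bigr)\lesssim|\varepsilon|K\mu .
\]

It remains to compare $\varepsilon D$ with the conditional mean
\[
 \E[\Delta\mid\xi]=\int_{X\smallsetminus U}\chi e^{-b}
 =\sum_{v:\,m_v<\infty}\int_{m_v}^{m_v^\varepsilon}e^{-b(v,s)}ds-\int_U\chi .
\]
For $y\in U$ the process $\zeta$ always misses $\down y$, so~\eqref{eq:Ey} gives $\E\int_U|\chi|\lesssim|\varepsilon||U|$.

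Fix $v$, write $h=h(v)$, and condition on~$x_v$, with $m_v=t$. We always have $|m_v^\varepsilon-t|\le|\varepsilon|t$. Moreover, $m_v^\varepsilon=t+\varepsilon\psi(x_v)$ unless another point of $\xi$ on the path has time in $(t,t+3|\varepsilon|t)$. That has conditional probability at most $3|\varepsilon|ht$. Since $b(v,\cdot)$ is $h$-Lipschitz, the conditional mean of
\[
 \Bigl|\int_{t}^{m_v^\varepsilon}e^{-b(v,s)}ds-\varepsilon\psi(x_v)e^{-b(v,t)}\Bigr|
\]
is at most
\[
 e^{-b(v,t)}\bigl(|\varepsilon|t(e^{|\varepsilon|ht}-1)+6\varepsilon^2ht^2\bigr)\lesssim\varepsilon^2ht^2e^{-b(v,t)+ht/10}.
\]
Integrating against the density of $m_v$ gives $O(\varepsilon^2\int_0^\infty h^2t^2e^{-9ht/10}dt)=O(\varepsilon^2/h)$. The sum over $v$ is $O(\varepsilon^2\mu)$.
\end{proof}

\begin{lemma}\label{lem:drift}
If $\bar\rho\ge2\rho_0$ for a constant $\rho_0>0$, then $D\asymp_p\mu$.
\end{lemma}

\begin{proof}
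We have $\E D\le\sum_v\int_0^\infty t\,h(v)e^{-h(v)t}dt=\mu$, so $D=O_p(\mu)$.

The vertices with $\rho(v)\ge\rho_0$ have total weight at least $\rho_0\mu$. Fix such a vertex, write $h=h(v)$, and fix constants $k\ge1$ and $\beta>0$. Once $\sqrt K\ge k$,
\[
 c(v,k/h)=\sum_{u\preceq v}\min(\sqrt K\,t_u,\,k/h)\ge k\rho_0 .
\]
So $\Pr(m_v>k/h)\le e^{-k\rho_0}$. Since $\psi(u,t)\ge\frac12\min(t,s_u-t)$, the points of $U$ on the path to $v$ with $\psi<\beta/h$ have measure at most~$4\beta$. Hence the summand of $D$ at $v$ is at least $\beta e^{-k}/h$, except with probability at most $q=e^{-k\rho_0}+4\beta$. Markov's inequality for the weight of the exceptional vertices gives
\[
 \Pr\bigl(D<\tfrac12\beta e^{-k}\rho_0\mu\bigr)\le2q .
\]
We can make $q$ arbitrarily small by the choice of $k$ and~$\beta$.
\end{proof}

\subsection{General trees}

We now combine the two cases.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
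If the theorem fails, then there are $0<\delta<1$ and a sequence of rooted trees with $n\to\infty$ for which no $\Lambda\ge(1-\delta)\log n$ gives distance at most~$\delta$. Pass to a subsequence along which $\bar\rho$ converges. We claim that there are an integer-valued $N'$ with $\dtv(N,N')\to0$, random variables $M$ and $\sigma\ge0$, and a standard normal $Z$ independent of $(M,\sigma)$, such that
\begin{equation}\label{eq:rep}
 N'=M+\sigma Z+o_p(\sqrt\mu),\qquad M\asymp_p\mu,\qquad
 (1-o_p(1))M\le\sigma^2=o_p(\mu^2).
\end{equation}

If $\bar\rho\to0$, take $N'=N$ and use Lemmas~\ref{lem:variance} and~\ref{lem:clt}.

Otherwise, take $Z$ independent of $\eta$ and put $\varepsilon=K^{1/8}\mu^{-1/2}Z$. Let $N'=N^\varepsilon$ if $|\varepsilon|\le\frac1{10}$, and $N'=N$ if not. Uniformly for bounded~$Z$, the bound~\eqref{eq:hellinger} is $O(K^{-1/8})$, and the bound in Lemma~\ref{lem:move} is
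\[
 O\bigl(K^{-3/8}\sqrt\mu+K^{9/16}\mu^{1/4}+K^{1/4}\bigr)=o(\sqrt\mu).
\]
Take $M=N(\eta)$ and $\sigma=K^{1/8}\mu^{-1/2}D$. Lemmas~\ref{lem:smooth} and~\ref{lem:drift} give $M\asymp_p\mu$ and $\sigma^2\asymp_pK^{1/4}\mu$. This proves the claim.

Let $Y=\lfloor M+\sigma Z\rfloor$. Choose integers $\ell\to\infty$ with $\ell=o(\sqrt\mu)$ and $N'-Y=o_p(\ell)$. Let $J$ be uniform on $\{1,\dots,\ell\}$ and independent of everything else. Lemma~\ref{lem:smooth} gives $\dtv(N,N+J)\to0$, and clearly $\dtv(N+J,N'+J)\to0$. Also,
\[
 \dtv(N'+J,Y+J)\le\E\min\Bigl(1,\frac{|N'-Y|}\ell\Bigr)\to0,\qquad
 \dtv(Y+J,Y)\le\E\min\Bigl(1,\frac\ell\sigma\Bigr)\to0 .
\]
Therefore $\dtv(N,Y)\to0$.

Put $\sigma_0^2=\min(\sigma^2,M)$ and $\Lambda_0=M+(\sigma^2-\sigma_0^2)^{1/2}Z'$, where $Z'$ is a new independent standard normal. Then $Y$ has the law of $\lfloor\Lambda_0+\sigma_0Z\rfloor$. By~\eqref{eq:rep}, $\Lambda_0\to\infty$ and $\sigma_0^2/\Lambda_0\to1$ in probability. The local limit theorem for the Poisson law shows that $\dtv(\Po(\lambda),\lfloor\lambda+sZ\rfloor)\to0$ whenever $\lambda\to\infty$ and $s^2/\lambda\to1$. Conditioning on $(\Lambda_0,\sigma_0)$, we obtain
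\[
 \dtv\bigl(N,\Po(\max(\Lambda_0,0))\bigr)\to0 .
\]
This mixed Poisson variable is $(1+o_p(1))\Lambda_0$, while $N\ge(1-o_p(1))\log n$ by Lemma~\ref{lem:basic}(b). So $\Lambda=\max(\Lambda_0,(1-\delta)\log n)$ equals $\Lambda_0$ with probability tending to~$1$. Hence $\dtv(N,\Po(\Lambda))\to0$, a contradiction.
\end{proof}

\section{Arbitrary turn orders}
\label{sec:orders}

A turn order gives each player a set $A$ of positive integers, and that player wins when $N\in A$. Write $\pi_A(\lambda)=\Pr(\Po(\lambda)\in A)$.

We need one fact about paths. Gr\"ubel and Stefanoski~\cite[Theorem~3]{GS} proved that for $n\ge2$, if the target is the $l$th vertex of~$P_n$, then $N-1$ is within $(28+\pi^2)/\log n$ in total variation of $\Po(H_l+H_{n+1-l}-2)$. Here $H_l$ is the $l$th harmonic number. For uniform $l$ this mean is $2\log n+O_p(1)$. Bounded shifts and bounded changes of mean are negligible for a Poisson law with large mean, so
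\begin{equation}\label{eq:path}
 \dtv\bigl(N(P_n),\Po(2\log n)\bigr)\to0 .
\end{equation}

\begin{theorem}\label{thm:paths}
For every set $A$ of positive integers,
\[
 \limsup_{n\to\infty}\ \max_{|T|=n,\ r}\Pr(N(T,r)\in A)
 =\limsup_{n\to\infty}\Pr(N(P_n)\in A)=\limsup_{\lambda\to\infty}\pi_A(\lambda).
\]
The same holds with $\liminf$ and $\min$ in place of $\limsup$ and $\max$.
\end{theorem}

\begin{proof}
The first quantity is at least the second, by averaging over the target. The function $\pi_A$ is $1$-Lipschitz, and consecutive values of $2\log n$ differ by $o(1)$. So~\eqref{eq:path} shows that the second quantity equals the third. By Theorem~\ref{thm:mixed},
\[
 \Pr(N(T,r)\in A)\le\delta_n+\sup_{\lambda\ge(1-\delta_n)\log n}\pi_A(\lambda),
\]
so the first is at most the third. For the lower limits, take the complement of~$A$.
\end{proof}

The next corollary characterizes the turn orders with limiting win probabilities. Fairness among a fixed number $k$ of players is the case in which $\alpha=1/k$ for each of them.

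\begin{corollary}\label{cor:fair}
For a set $A$ of positive integers and $\alpha\in[0,1]$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\Pr(N(T,r)\in A)\to\alpha$ as $|T|\to\infty$, uniformly over trees and targets.
\item $\Pr(N(P_n)\in A)\to\alpha$.
\item For every $\theta>0$, the set $A$ has $(\alpha+o(1))\theta\sqrt m$ elements in $[m,m+\theta\sqrt m)$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:paths}, each of (a) and (b) says that $\pi_A(\lambda)\to\alpha$. The equivalence of this condition with (c) is a known Tauberian theorem; see Diaconis and Stein~\cite{DS}. We include a short proof.

For real $m$, let $\varphi_m(x)=\ind{\lfloor m+x\sqrt m\rfloor\in A}$, and let $\gamma$ be the standard normal density. Condition (c), applied at the points $m+x\sqrt m$, says that the average of $\varphi_m$ over each fixed interval tends to~$\alpha$. Equivalently, $\varphi_m\to\alpha$ in the weak-$*$ topology of $L^\infty(\mathbb R)$. By the local limit theorem,
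\[
 \pi_A(m+x\sqrt m)=(\varphi_m*\gamma)(x)+o(1)
\]
for each fixed~$x$. So (c) implies $\pi_A\to\alpha$. Conversely, if $\pi_A\to\alpha$, then every weak-$*$ limit point $\varphi$ satisfies $\varphi*\gamma=\alpha$. Convolution with $\gamma$ is injective on~$L^\infty$, so $\varphi=\alpha$. Weak-$*$ compactness now gives~(c).
\end{proof}

\begin{remark}
Periodic orders with equal shares satisfy~(c), as does the Thue--Morse order. Now let two players take alternate runs of $1,2,3,\dots$ guesses. Near turn $m$ the runs have length asymptotic to $\sqrt{2m}$. The limit points of $\varphi_m$ are therefore the translates of a square wave of period $2\sqrt2$. Convolving its Fourier series with $\gamma$ shows that the upper and lower limits in Theorem~\ref{thm:paths} are
\[
 \frac12\pm\frac2\pi\sum_{i\ge0}\frac{(-1)^i}{2i+1}e^{-(2i+1)^2\pi^2/4}\approx0.5\pm0.054 .
\]
\end{remark}

Finally, we let the number of players grow with the tree.

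\begin{corollary}\label{cor:k}
Let $k=k(n)\ge2$ players guess in rotation. The law of the winner is within $o(1)$ of uniform in total variation, uniformly over $n$-vertex trees and targets, if and only if $k=o(\sqrt{\log n})$.
\end{corollary}

\begin{proof}
Adding an independent uniform element of $\{1,\dots,k\}$ to $\Po(\lambda)$ makes it uniform modulo~$k$, and changes its law by $O(k/\sqrt\lambda)$. Sufficiency therefore follows from Theorem~\ref{thm:mixed}. Conversely, suppose that $k\ge\theta\sqrt{\log n}$ along a subsequence, for some $\theta>0$. By~\eqref{eq:path},
\[
 \bigl|\E e^{2\pi iN(P_n)/k}\bigr|=e^{-2(1-\cos(2\pi/k))\log n}+o(1)\ge e^{-4\pi^2/\theta^2}+o(1).
\]
This expectation would be zero for a uniform winner. So the winner's law stays bounded away from uniform on $P_n$ with a uniform target, and hence with some fixed target.
\end{proof}

\section{Other questions}
\label{sec:questions}

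\subsection{Rates}

What is the best $\delta_n$ in Theorem~\ref{thm:mixed}? One can ask the same about a rotation of a fixed number $k\ge3$ of players. If the target is an endpoint of a path, then $\E z^N=\prod_{j\le n}(1+(z-1)/j)$, so the winner's distance from uniform has order $n^{\cos(2\pi/k)-1}$. At the center of a star it has order $1/n$ when $k\nmid n$. Is the larger of these two rates an upper bound for all trees, up to a constant depending on~$k$?

\subsection{Other graphs}

The game can be played on any connected graph, with a wrong guess deleting a vertex and revealing the component of the target. Does the first of two alternating random players still win at least half the time for every target? The proof of Theorem~\ref{thm:alt} uses the independence of the branches at a vertex, so it does not cover graphs with cycles.

\begin{thebibliography}{99}

\bibitem{AD} R. Abraham and J.-F. Delmas, Record process on the continuum random tree, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 10 (2013).

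\bibitem{Ad} J. C. Adams, On the expression of the product of any two Legendre's coefficients by means of a series of Legendre's coefficients, \emph{Proc. Roy. Soc. London} 27 (1878), 63--71.

\bibitem{ABH} L. Addario-Berry, N. Broutin and C. Holmgren, Cutting down trees with a Markov chainsaw, \emph{Ann. Appl. Probab.} 24 (2014); arXiv:1110.6455.

\bibitem{An} B. Andrews, Strategies in a mis\`ere two-player tree search game, arXiv:2411.10502.

\bibitem{BCH} G. Berzunza, X. S. Cai and C. Holmgren, The $k$-cut model in deterministic and random trees, arXiv:1907.02770.

\bibitem{BL} R. B. Boppana and J. B. Lewis, The tree search game for two players, \emph{Australas. J. Combin.} 82 (2022), 119--145; arXiv:2008.11543.

\bibitem{DS} P. Diaconis and C. Stein, Some Tauberian theorems related to coin tossing, \emph{Ann. Probab.} 6 (1978), 483--490.

\bibitem{GS} R. Gr\"ubel and N. Stefanoski, Mixed Poisson approximation of node depth distributions in random binary search trees, \emph{Ann. Appl. Probab.} 15 (2005), 279--297.

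\bibitem{Ho} C. Holmgren, A weakly 1-stable limiting distribution for the number of random records and cuttings in split trees, arXiv:1005.4590.

\bibitem{Ja} S. Janson, Random cutting and records in deterministic and random trees, \emph{Random Structures Algorithms} 29 (2006), 139--179.

\bibitem{KP} M. Kuba and A. Panholzer, On moment sequences and mixed Poisson distributions, arXiv:1403.2712.

\bibitem{LPS} G. Last, G. Peccati and M. Schulte, Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization, \emph{Probab. Theory Related Fields} 165 (2016), 667--723; arXiv:1401.7568.

\bibitem{Mc} D. R. McDonald, On local limit theorem for integer-valued random variables, \emph{Theory Probab. Appl.} 24 (1979).

\bibitem{MM} A. Meir and J. W. Moon, Cutting down random trees, \emph{J. Austral. Math. Soc.} 11 (1970), 313--324.

\end{thebibliography}

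\end{document}
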